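# A Square Law for Portable Watermarks in Zero-Sum Games with Many Deals

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark lets the owner of a game-playing agent recognize it from its gameplay. Kim and Sandholm (2026) embed one by perturbing regret minimization toward a random green list, and detect it by counting green actions. We ask how much faster detection can be made at the same exploitability. We consider two-player zero-sum games with a fixed number of moves and bounded branching, played against a known opponent. Each play opens with a random deal, no outcome of which is expected more than once during detection. Our benchmark is the class of *portable* watermarks, whose detectors keep working when moves are renamed.

We show that a) if any portable watermark attains false-positive rate $\alpha$ in $k\ln(1/\alpha)$ plays, then a reach-weighted form of perturbed regret minimization does so in $O(k^2\ln(1/\alpha))$ plays, with no more exploitability in the limit; b) unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves $k^2$ to $o(k^2)$, whatever detector it uses; and c) the original algorithm and its lossless variant have no such guarantee.

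## Introduction

Strong game-playing agents can be stolen or used to cheat, so their owners need a way to identify them from their moves. Kim, Fang, and Sandholm (2026) adapted the green-list watermark for language models (Kirchenbauer et al. 2023) to perfect-information games. Kim and Sandholm (2026) extended it to imperfect information by perturbing the utilities seen by a regret minimizer. They bounded the resulting exploitability, measured detection time experimentally, and left lossless watermarking open.

Counting green actions looks crude. A detector could instead weight situations differently, use long hashes, or check a code spread over many plays. How much can such ideas gain on a given game?

In this paper, we show that they gain at most a square root, and that no efficient method can be relied on to collect this gain. The setting is a two-player zero-sum game of fixed length, with a sufficiently diverse initial deal and a known opponent. There, the value of a randomly perturbed linear program limits the detection speed of *every* watermark whose detector is indifferent to the names of moves. A modified form of perturbed regret minimization solves that program. It needs at most about the square of the optimal number of plays, including when no exploitability is allowed.

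We then prove that beating the square is NP-hard, already when the agent makes one binary move. If the benchmark is widened to arbitrary detectors, a guarantee by any function of the optimal number of plays is NP-hard. Finally, we give games in which the original perturbations miss an easily detected lossless watermark.

## Notation and Background

This section fixes the model and reviews earlier work. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\nu(f)$ is the mean of $f$ under $\nu$.

### Extensive-Form Games (EFGs)

We consider an explicitly given two-player zero-sum EFG with perfect recall and payoffs in $[-1,1]$. The watermarked player is the *agent*. Let $\mathcal X$ be its sequence-form polytope, $A$ the payoff matrix, and $v^*$ the game's value. The *exploitability* of $x\in\mathcal X$ is $v^*-\min_y x^\top Ay$. The strategies with exploitability at most $\epsilon$ form a polytope $\mathcal X_\epsilon$.

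We make three standing assumptions.

1. The game opens with a *deal*: chance shows the agent a signal $j$ with probability $r_j\le p$.
2. The agent makes exactly $H$ moves per play. Shorter plays are padded with forced passes, which are treated like other moves. The agent's sequences after each deal form a tree of depth $H$, in which every node has at most $m$ children, where $m\ge2$.
3. Detection uses plays against a fixed opponent strategy $y_0$ that is known to the embedder, such as the average of a population. Exploitability is still measured against a best response.

We write $B=H\ln m$.

### Watermarks

Complete each tree to a full $m$-ary tree by adding unreachable nodes. A *naming* gives the children of every node distinct names in $\{1,\dots,m\}$. The *transcript* of a play is its deal together with the names of its $H$ moves.

Fix $\alpha\le1/16$ and let $L=\ln(1/\alpha)$. An *$n$-play watermark with exploitability $\epsilon$* consists of a random key, an embedder, and a detector. The embedder picks a strategy in $\mathcal X_\epsilon$ for each play, using the key, the naming, and possibly earlier plays. The detector sees the key and $n$ transcripts. It must flag the embedder's plays with probability at least $1/2$, and any fixed list of transcripts with probability at most $\alpha$. A watermark is *lossless* if $\epsilon=0$.

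A watermark is *portable* if the same key distribution and detector work under every naming. Otherwise it need only work under one given naming. A portable detector may be designed for the game, treat deals differently, and use unlimited computation. Every detector that reads the agent's sequences only through a random keyed hash is portable, because the hash values have the same law under every naming.

### Perturbed Regret Minimization

We use the hashed green list of Kim and Sandholm (2026), in which each sequence is independently green with a fixed probability $\gamma\in(0,1)$. Their algorithm, which we call P/RM, places a local regret minimizer at every decision point, as in counterfactual regret minimization (CFR; Zinkevich et al. 2007). It adds $\delta$ to the local utility of each green action and $-\delta\gamma/(1-\gamma)$ to that of each red action. Their lossless variant shrinks $\delta$ geometrically over the iterations.

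### Shortcomings in the Literature

Neither paper on game-playing agents compares its detection time with the best possible. Such comparisons exist for text. Huang et al. (2023) gave the testing formulation that we follow, and Tsur et al. (2025) optimized single-token watermarks. Gloaguen et al. (2026) cast embedding as maximizing a random score under a token-level quality constraint, for a fixed detector. Closest to our lower bound, Lattimore (2026) models an uninformed detector by permutation symmetry. He shows that the Gumbel watermark is nearly optimal when next-token distributions are drawn independently.

These analyses do not cover our setting. Exploitability couples all decision points, and the strategy at each can depend on the entire key and naming. Early plays can therefore tell the detector how to read later ones.

## Reach-Weighted Perturbed Regret Minimization

We now present our algorithm and its guarantee. All proofs are in Appendix A.

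Let $q_\sigma$ be the contribution of chance and $y_0$ to reaching sequence $\sigma$, so that $x$ plays $\sigma$ with probability $q_\sigma x[\sigma]$. For nonempty $\sigma$, define
$$c[\sigma]=q_\sigma\big(\mathbf 1\{\sigma\text{ is green}\}-\gamma\big),$$
and set $c[\emptyset]=0$. The *green excess* of a play is its number of green moves minus $\gamma H$. Its mean under $x$ is $\langle c,x\rangle$. Put
$$\Phi=\max_{x\in\mathcal X_\epsilon}\langle c,x\rangle,\qquad a=\mathbb E\,\Phi,$$
where the expectation is over the green list.

Sequence-form linear programming finds a maximizer in polynomial time. Regret minimization approaches one as follows.

1. Give the opponent an initial option that ends the game with payoff $v^*-\epsilon$ to the agent.
2. Run regret minimizers for both players, adding $\delta c$ to the agent's sequence-form utility at every iteration, where $\delta>0$.
3. Return the agent's average strategy $\bar x$.

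Unlike in P/RM, the perturbation is weighted by reach, propagates to earlier decisions, and affects only the agent. Selecting among optima by a small perturbation is classical (Mangasarian and Meyer 1979), and the exit option resembles the re-solving gadget of Burch, Johanson, and Bowling (2014).

**Proposition 1.** *If the two players' average regrets sum to at most $\rho$, then $\langle c,\bar x\rangle\ge\Phi-\rho/\delta$, and $\bar x$ has exploitability at most $\epsilon+\delta H+\rho$.*

*Remark 1.* With CFR, $\rho=O(T^{-1/2})$ after $T$ iterations, uniformly over $\delta\le1$. Taking $\delta=T^{-1/4}$ makes both errors vanish.

### Detecting the Watermark

Let $n_\sigma$ count the observed plays that use $\sigma$, and set
$$Z=\sum_\sigma n_\sigma\big(\mathbf 1\{\sigma\text{ is green}\}-\gamma\big),\qquad S=\sum_\sigma n_\sigma^2.$$
The *counting test* flags the agent if $Z\ge\sqrt{LS/2}$. By Hoeffding's inequality, it flags any fixed list of transcripts with probability at most $\alpha$. When no sequence repeats, it is a threshold on the usual z-score.

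**Proposition 2.** *Let $0<a_0\le a$. Suppose that, for every green list, the agent uses a fixed strategy with $\langle c,x\rangle\ge\Phi-a_0/4$. If $N\ge320H^2L/a_0^2$ and $pN\le1$, then the counting test flags $N$ plays with probability at least $0.9$.*

### Analysis

Counting thus succeeds in about $L/a^2$ plays. We next show that, for small $p$, every portable watermark needs about $L/a$.

Let $\lambda$ be the uniform distribution over namings. Let $U$ be the law of a transcript whose deal is drawn by chance and whose names are uniform. Define
$$C=\frac{a\ln m}{\gamma(1-\gamma)}.$$
The first step converts any statistical signal in a play into green excess.

**Proposition 3.** *Let a naming $g$ and a strategy $x\in\mathcal X_\epsilon$ have any joint distribution with $g\sim\lambda$. The law $\nu$ of the transcript of one play satisfies $D(\nu\|U)\le C$.*

After some plays, the naming is no longer uniform from the detector's point of view. The second step shows that each nat learned about it is worth only $O(Bp)$ in the next play.

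**Proposition 4.** *If $g$ instead has an arbitrary law $\mu$, then*
$$D(\nu\|U)\le4C+32Bp\,D(\mu\|\lambda).$$

Summing over plays gives our lower bound.

**Theorem 1.** *Under Assumptions 1–3, every portable $n$-play watermark with exploitability $\epsilon$ satisfies*
$$L\le\frac{16\ln m}{\gamma(1-\gamma)}\,na+64B^2pn^2.$$

**Corollary 1 (Square law).** *Under Assumptions 1–3, suppose that a portable $n$-play watermark with exploitability $\epsilon$ exists. Let*
$$a_0=\frac{\gamma(1-\gamma)L}{32n\ln m},\qquad N=\left\lceil\frac{320H^2L}{a_0^2}\right\rceil,$$
*and suppose that $pN\le1$. Then $N=O_\gamma(B^2n^2/L)$, and the counting test flags $N$ plays of a maximizer of $\langle c,x\rangle$ over $\mathcal X_\epsilon$ with probability at least $0.9$. The same holds for the output $\bar x$ of our algorithm whenever $\rho/\delta\le a_0/4$.*

*Remark 2.* The case $\epsilon=0$ answers the lossless question of Kim and Sandholm (2026) for portable watermarks under these hypotheses. The exploitability of $\bar x$ tends to zero while the number of plays needed to detect it stays bounded by $N$.

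## Hardness of Beating the Square

For bounded $H$ and $m$, Corollary 1 turns $kL$ plays into $O(k^2L)$. Efficient methods can improve only the constant.

**Theorem 2.** *Fix an integer $k>128$, $\alpha\le1/16$, and $p>0$. There is $\epsilon_0>0$, depending only on $k$, such that it is NP-hard to distinguish the following cases among games satisfying Assumptions 1–3 with $H=1$ and $m=2$.*

- ***Yes:** some lossless portable watermark uses at most $8kL$ plays.*
- ***No:** every watermark with exploitability $\epsilon_0$, portable or not, needs at least $k^2L/16$ plays.*

*The problem remains NP-hard if the first case is replaced by the following.*

- ***Yes′:** some lossless watermark, not necessarily portable, uses at most $8L$ plays.*

The reduction builds on the encoding of two-prover games as quadratic programs (Feige and Lovász 1992; Bellare and Rogaway 1995). We add random label sets so that the gap matches Corollary 1. In the Yes case, the agent can move freely on about a $1/k$ fraction of the deals, which encode a satisfying assignment. In the No case, its freedom can only be spread thinly over the deals.

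**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no method with randomized polynomial-time key generation, embedding, and detection yields, on every Yes game, a watermark with exploitability $\epsilon_0$ and fewer than $k^2L/16$ plays. The same holds for Yes′ games.*

*Remark 3.* Since $k$ is arbitrary, the Yes′ case explains why the benchmark must be restricted. Against arbitrary detectors, no function of the optimal number of plays can be guaranteed efficiently.

## Discussion

We now examine the original algorithm and the limits of our assumptions.

### Do the Original Perturbations Suffice?

They do not, under any schedule for $\delta$. P/RM responds to utilities, which need not reveal which decisions the detector will see.

**Theorem 3.** *For every integer $W\ge1$, there is a game with $H=1$, $m=2$, $p=1/W$, and $a\ge\gamma(1-\gamma)/2$ at $\epsilon=0$, with the following property. Run P/RM for any number of iterations, with any predetermined schedule for $\delta$ and the same local regret minimizer at every decision point. If its output has expected exploitability $\bar\epsilon$, then the counting test flags $N$ plays with probability at most*
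$$\alpha+N\big(W^{-1/2}+2\bar\epsilon\big)+N^2/W.$$

As $\bar\epsilon\to0$, detecting P/RM by counting therefore takes $\Omega(\sqrt W)$ plays. By Propositions 1 and 2, our algorithm needs only $O_\gamma(L)$ plays for all large $W$.

### Limitations

The condition $pN\le1$ is of the right order for counting. Consider $1/p$ equally likely one-move deals with zero payoffs, of which a $1/k$ fraction offer two actions and the rest offer one. A portable detector that checks only the former needs $O(kL)$ plays once $1/p\ge4kL$. A pure strategy that takes green whenever possible has
$$\mathbb E\big[Z/\sqrt S\big]\le\sqrt{\min\{N,1/p\}}/k,$$
because $S\ge\max\{N,pN^2\}$. For this expectation to reach the threshold, both $N$ and $1/p$ must be $\Omega(k^2L)$. Lattimore (2026) notes a similar quadratic cost when few tokens carry entropy.

Our constants are large and unoptimized, and we do not claim that the dependence on $H$ and $m$ is tight. We also do not address attacks that remove the watermark.

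## Conclusions and Future Research

In fixed-length zero-sum games with many deals and a known opponent, reach-weighted perturbations and green counting come within a square of every portable watermark, including lossless ones. Improving this exponent is NP-hard. It remains open whether a similar law holds when the opponent is unknown, or when diversity builds up during play instead of coming from the deal.

## A. Omitted Proofs

Throughout, $\psi(t)=t\ln t-t+1$, so a law with density $f$ relative to $Q$ has relative entropy $Q(\psi(f))$. Since $\psi''(t)=1/t$, Taylor's theorem gives
$$\psi(t)\ge\frac{(t-1)^2}{2\max\{1,t\}}.\tag{1}$$

### A.1 Proof of Proposition 1

Let $F(x)=\min\{\min_y x^\top Ay,\ v^*-\epsilon\}$ be the payoff that $x$ guarantees once the exit option is added. The term $\delta\langle c,x\rangle$ does not affect the opponent's regret. Adding the two regret inequalities therefore gives
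$$F(\bar x)+\delta\langle c,\bar x\rangle\ge\max_{x\in\mathcal X}\big(F(x)+\delta\langle c,x\rangle\big)-\rho\ge v^*-\epsilon+\delta\Phi-\rho.$$
The first claim follows from $F(\bar x)\le v^*-\epsilon$. The second follows from $\langle c,\bar x\rangle-\Phi\le H$. ∎

### A.2 Proof of Proposition 2

Recoloring the tree of deal $j$ changes $\Phi$ by at most $r_jH$, and $\sum_jr_j^2\le p\le1/N$. By McDiarmid's bounded-differences inequality,
$$\Pr[\Phi<a-a_0/4]\le e^{-Na_0^2/(8H^2)}\le e^{-40L}.$$
Outside this event, $\langle c,x\rangle\ge a_0/2$. Given such a list, $Z$ is a sum of $N$ independent terms, each with mean at least $a_0/2$ and range $H$. Hoeffding's inequality gives $\Pr[Z<Na_0/4]\le e^{-40L}$.

Finally, $S$ is at most $H$ times the number of ordered pairs of plays with the same deal. Hence $\mathbb ES\le H(N+N^2p)\le2HN$, and $\Pr[S>40HN]\le1/20$. With probability at least $0.9$, none of the three bad events occurs, and then
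$$Z\ge Na_0/4\ge\sqrt{20LHN}\ge\sqrt{LS/2}.\qquad∎$$

### A.3 Proof of Proposition 3

For a deal $j$ and a string $s$ of fewer than $H$ names, let $\nu_{j,s}$ be the conditional law of the next name under $\nu$. Choose it arbitrarily if $(j,s)$ has probability zero.

Draw $K_{j,s}\sim\mathrm{Bin}(m,\gamma)$, independently of each other and of $(g,x)$. At the node that $g$ names $(j,s)$, color green the children bearing the $K_{j,s}$ most likely names under $\nu_{j,s}$, with ties broken in a fixed order.

This coloring has exactly the law of a green list. To see this, condition on the names and binomial variables at all earlier levels. Distinct nodes at the current level use distinct binomial variables and independent uniform assignments of names. Moreover, a uniform subset of binomial size contains each element independently with probability $\gamma$. Since $\langle c,x\rangle\le\Phi$ always, the play has expected green excess at most $a$.

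Now fix $(j,s)$. Let $e(i)$ be the total probability of the $i$ most likely names minus $i/m$. This function is concave and vanishes at $0$ and $m$. Its maximum is the total variation distance $\Delta$ between $\nu_{j,s}$ and the uniform law. Thus
$$e(i)\ge\Delta\frac{\min\{i,m-i\}}{m-1}\ge\Delta\frac{i(m-i)}{(m-1)^2}.$$
The variable $K=K_{j,s}$ is independent of the transcript, and $\mathbb E[K(m-K)]=m(m-1)\gamma(1-\gamma)$. Given the prefix $(j,s)$, the next move therefore contributes expected excess
$$\mathbb E\,e(K)\ge\gamma(1-\gamma)\frac{m\Delta}{m-1}.$$

By convexity, $\psi(t)\le1-t$ on $[0,1]$ and $\psi(t)\le(t-1)\psi(m)/(m-1)$ on $[1,m]$. Hence
$$D(\nu_{j,s}\|\mathrm{uniform})\le\Delta\Big(1+\frac{\psi(m)}{m-1}\Big)=\frac{m\Delta\ln m}{m-1}\le\frac{\ln m}{\gamma(1-\gamma)}\,\mathbb E\,e(K).$$
Weight by the probability of $(j,s)$ and sum over all prefixes. The left side becomes $D(\nu\|U)$ by the chain rule, and the right side is at most $C$. ∎

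### A.4 Proof of Proposition 4

Write $D=D(\nu\|U)$ and $I=D(\mu\|\lambda)$. Let $f=\nu/U\le e^B$ and $\varphi=\ln\frac{1+f}2$. Then $U(e^\varphi)=1$, and concavity of the logarithm gives $\nu(\varphi)\ge D/2$.

*Second moments.* Where $f\le1$, we have $\varphi^2\le(1-f)^2\le2\psi(f)$ by (1). Where $f\ge1$, we have $f\varphi^2\le f\ln^2f\le(2+\ln f)\psi(f)$. With $t=\ln f$, this last inequality reads $(t-2)e^t+t+2\ge0$, which holds because all Taylor coefficients are nonnegative. As $B\ge\ln2$,
$$\nu(\varphi_+^2)+U(\varphi_-^2)\le(B+2)D\le4BD.\tag{2}$$

*Coupling to a uniform naming.* We use the sequential coupling of Marton (1996). Order the deals and let $g_j$ be the naming of the tree of deal $j$, with uniform law $\lambda_j$. Let $h_j$ be the density, relative to $\lambda_j$, of $g_j$ given $g_{<j}$. The chain rule gives $I=\sum_j\mathbb E\,\lambda_j(\psi(h_j))$. Define
$$b_j=\big(1-1/h_j(g_j)\big)_+,\qquad\tau_j=\lambda_j\big((1-h_j)_+\big),\qquad s_j^2=\lambda_j\big((1-h_j)_+^2\big).$$
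Note that $\mathbb E[b_j\mid g_{<j}]=\tau_j$.

Given $(g,x)$, construct $g'$ independently for each $j$. With probability $1-b_j$, keep $g'_j=g_j$. Otherwise redraw it from the density $(1-h_j)_+/\tau_j$. Given $(g_{<j},g'_{<j})$, the density of $g'_j$ is $\min\{h_j,1\}+(1-h_j)_+=1$. Hence $g'\sim\lambda$.

Play once using $x$. Let $J$ be the deal, and let $V$ and $V'$ be the transcripts under $g$ and $g'$. If $\nu'$ is the law of $V'$, the variational formula for relative entropy and Proposition 3 give
$$\nu'(\varphi)\le D(\nu'\|U)+\ln U(e^\varphi)\le C.$$

*Cost of the coupling.* Let $E$ be the event that $g_J$ is redrawn. Then
$$\nu(\varphi)-\nu'(\varphi)\le\mathbb E[b_J\varphi_+(V)]+\mathbb E[\mathbf 1_E\,\varphi_-(V')].$$
By Cauchy–Schwarz, the first term is at most $\sqrt{\mathbb Eb_J^2\cdot\nu(\varphi_+^2)}$.

For the second term, let $\omega_j^2$ be the mean of $\varphi_-(j,\cdot)^2$ over uniform names. Condition on $g$, $x$, and a play with deal $j$. A fixed path receives uniform names under $\lambda_j$, so Cauchy–Schwarz bounds the conditional mean by $(b_j/\tau_j)s_j\omega_j$, read as zero if $\tau_j=0$. The deal is independent of $g$. Averaging over $g_j$ given $g_{<j}$ thus bounds the second term by
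$$\sum_jr_j\,\mathbb E[s_j]\,\omega_j\le\sqrt{\mathbb Es_J^2\cdot U(\varphi_-^2)}.$$

By (1),
$$\mathbb Eb_J^2+\mathbb Es_J^2=\sum_jr_j\,\mathbb E\,\lambda_j\!\left(\frac{(h_j-1)^2}{\max\{1,h_j\}}\right)\le2pI.$$
Combining the two terms by Cauchy–Schwarz and using (2), we obtain
$$D/2\le C+\sqrt{8BpID}\le C+D/4+8BpI.$$
Rearranging proves the claim. ∎

### A.5 Proof of Theorem 1

Draw $g\sim\lambda$ independently of the key $\kappa$, and run the embedder. Let $P$ be the law of $(\kappa,V_1,\dots,V_n)$, where $V_t$ is the $t$-th transcript. Let $Q$ be the law of $\kappa$ together with $n$ independent draws from $U$.

The detector flags with probability at least $1/2$ under $P$, by portability, and at most $\alpha$ under $Q$. Data processing and the chain rule give
$$\frac L4\le\frac L2-\ln2\le D(P\|Q)=\sum_{t=1}^n\mathbb E\,D(\nu_t\|U),\tag{3}$$
where $\nu_t$ is the law of $V_t$ given $(\kappa,V_{<t})$.

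Let $\mu_t$ be the law of $g$ given the same information. Each deal is independent of $g$, the key, and earlier transcripts, and each string of names has entropy at most $B$. Thus $\mathbb E\,D(\mu_t\|\lambda)$, which is the mutual information between $g$ and $(\kappa,V_{<t})$, is at most $(t-1)B$.

Apply Proposition 4 to the conditional joint law of $g$ and the $t$-th strategy. Summing over $t$ gives $L/4\le4nC+16B^2pn^2$. ∎

### A.6 Proof of Corollary 1

By its definition, $N\ge128B^2n^2/L$. Hence $pN\le1$ implies $64B^2pn^2\le L/2$, and Theorem 1 yields $a\ge a_0$. In particular $a_0\le H$, so rounding up changes $N$ by at most a factor of two. Propositions 1 and 2 now give the claims. ∎

### A.7 Proof of Theorem 2

A Label Cover instance is a bipartite graph with a map $\pi_e:R\to R$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. For every $\eta>0$, there is a finite $R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges (Arora et al. 1998; Raz 1998).

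Take $\eta=1/k^2$, and let $n_0=\lceil\log_2(1/\alpha)\rceil\le2L$. Replace the instance by $M=\lceil\max\{1/p,4kn_0\}\rceil$ disjoint copies of itself.

*The game.* Chance draws a uniform edge $e=(u,v)$ and a set $T\subseteq R$ containing each label independently with probability $1/k$. The opponent sees only $(e,T)$.

With probability $1-1/k^2$, the agent receives the *main deal* $(v,T)$. Otherwise it receives a uniformly chosen *auxiliary deal* $(w,b)$ with $w\in\{u,v\}$ and $b\in R$. Every deal has probability at most $1/M$. The agent then plays $+1$ or $-1$.

Let $\beta_{v,T}$ be its mean move at $(v,T)$. Let $z_w(b)$ be its probability of playing $+1$ at $(w,b)$, extended additively to sets of labels. The opponent either abstains, for payoff zero, or challenges one of the inequalities
$$z_u(R)\le1,\qquad z_v(b)\le z_u(\pi_e^{-1}(b))\quad(b\in R),\qquad\pm\beta_{v,T}\le z_v(T).\tag{4}$$

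Each inequality is affine in the agent's move probabilities. Divide each coefficient by the probability of its deal given $(e,T)$. This yields a function of the deal and the move whose conditional mean is the left side minus the right side. On a challenge, the agent pays $\theta$ times that function, where $\theta>0$ depends only on $k$ and keeps payoffs in $[-1,1]$. The game has polynomial size, and the opponent does not affect transcripts.

Let $d(e,T)\ge0$ be the largest violation in (4). Since $z=\beta=0$ violates nothing, the value is zero. The exploitability of any strategy is therefore $\theta\,\mathbb Ed$.

*Satisfiable instances.* Let $\ell$ satisfy all edges, and set $z_w(b)=\mathbf 1\{b=\ell(w)\}$. Call $(v,T)$ *marked* if $\ell(v)\in T$. The key assigns an independent uniform name to each marked deal, and the agent plays the move with that name. At other main deals it flips a fair coin. All of (4) holds, so the strategy is lossless.

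The detector flags if at least $n_0$ distinct marked deals occur and the first $n_0$ match the key on their first appearances. This works under every naming, and the false-positive rate is at most $2^{-n_0}\le\alpha$.

Until $n_0$ have occurred, each play brings a new marked deal with probability at least $(1-k^{-2})/k-n_0/M\ge1/(2k)$. By Markov's inequality, $4kn_0\le8kL$ plays suffice with probability at least $1/2$.

*Instances of value at most $1/k^2$.* Below, $O(\cdot)$ hides constants depending only on $k$. Fix any strategy and put $\tilde z_w=z_w/\max\{1,z_w(R)\}$. By (4), both endpoints of $e$ have $z_w(R)\le1+O(d)$. Thus $\tilde z$ satisfies (4) up to $O(d)$.

Label each vertex $w$ independently according to $\tilde z_w$, assigning leftover probability arbitrarily. Edge $e$ is satisfied with probability at least
$$\sum_b\tilde z_v(b)\,\tilde z_u(\pi_e^{-1}(b))\ge\|\tilde z_v\|_2^2-O(d).$$
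Averaging over $(e,T)$ gives
$$\mathbb E\|\tilde z_v\|_2^2\le1/k^2+O(\mathbb Ed).\tag{5}$$

Over the choice of $T$, the sum $\tilde z_v(T)$ has mean at most $1/k$ and variance at most $\|\tilde z_v\|_2^2$. Also, $\beta_{v,T}^2\le\tilde z_v(T)^2+O(d)$. Hence
$$\mathbb E\beta_{v,T}^2\le2/k^2+O(\mathbb Ed).\tag{6}$$
Choose $\epsilon_0$ so that the right side is at most $3/k^2$ throughout $\mathcal X_{\epsilon_0}$.

A sign with mean $\beta$ has relative entropy at most $\beta^2$ from a fair sign, and auxiliary deals have total probability $1/k^2$. Under any fixed naming, every strategy in $\mathcal X_{\epsilon_0}$ thus has a transcript law with $D(\nu\|U)\le4/k^2$. By convexity, so does every mixture of such strategies. Inequality (3) also holds for a watermark run under its one given naming. It yields $L/4\le4n/k^2$, that is, $n\ge k^2L/16$.

*The case Yes′.* Now let $T$ contain each label with probability $1/2$. Put $\chi_T(b)=1$ if $b\in T$ and $\chi_T(b)=-1$ otherwise. Add a second auxiliary deal for each $(v,b)$, with mean move $t_v(b)$. Replace the last constraints in (4) by
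$$\pm t_v(b)\le z_v(b),\qquad\beta_{v,T}=\sum_b\chi_T(b)\,t_v(b),$$
where the equality counts as two inequalities.

The signs $\chi_T(b)$ are independent and fair, so $\mathbb E\beta_{v,T}^2\le\mathbb E\|\tilde z_v\|_2^2+O(\mathbb Ed)$. Thus (5) again implies (6), and the No case follows as before.

For a satisfiable instance, let the key consist of independent fair signs $\kappa_v$. Keep $z$ as before, and set $t_v(b)=\kappa_v\mathbf 1\{b=\ell(v)\}$. The agent then plays $\kappa_v\chi_T(\ell(v))$ at every main deal, losslessly. The detector, which knows the naming, checks this move at the first $n_0$ main deals with distinct vertices. Its false-positive rate is at most $2^{-n_0}$. Until it has seen that many, each play brings a new vertex with probability at least $1/2$, so $4n_0\le8L$ plays suffice. ∎

### A.8 Proof of Corollary 2

Let $n$ be the largest integer below $k^2L/16$. Run the supposed method for $n$ plays on a game from Appendix A.7, enforcing its time bound. Replace any strategy outside $\mathcal X_{\epsilon_0}$ by a fixed optimal one; a best-response computation checks membership.

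Consider the pair of flagging probabilities on the resulting plays and on independent draws from $U$. For a satisfiable instance, the pair lies in $[1/2,1]\times[0,\alpha]$. For an instance of value at most $1/k^2$, its binary relative entropy is at most $4n/k^2<L/4$. These are disjoint compact sets depending only on $k$ and $\alpha$. A constant number of simulations therefore decides the Label Cover instance with bounded error. ∎

### A.9 Proof of Theorem 3

A deal consists of one of $W$ *groups* and one of $W$ *cards*. Chance picks the group uniformly, and the agent plays $s\in\{-1,+1\}$ after seeing its deal.

With probability $1/2$, the agent is dealt card 1 and the payoff is zero. Otherwise chance draws cards $i_1,i_2$ independently and uniformly, shows them and the group to the opponent, and deals the agent $i_b$ for a hidden uniform $b\in\{1,2\}$. The opponent guesses $b$ without seeing $s$. The agent receives $-s$ if the guess is right and $s$ otherwise.

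Let $\beta_i$ be the mean move at card $i$ of a given group. The value is zero, and the exploitability is $\frac14\mathbb E|\beta_{i_1}-\beta_{i_2}|$, averaged over groups. Let $\xi_i\in\{-1,0,1\}$ be the green indicator of $+1$ minus that of $-1$ at card $i$. Averaged over green lists, the green excess at that card is $\frac12\mathbb E[\beta_i\xi_i]$.

Setting every $\beta_i=\xi_1$ in each group is lossless. It gives expected excess $\gamma(1-\gamma)$ at card 1 and zero elsewhere, so $a\ge\gamma(1-\gamma)/2$.

The zero-payoff branch contributes nothing to the sequence-form payoff matrix. That matrix is therefore invariant under permuting the cards of a group in both players' decision points. P/RM uses only the matrix and the independent colors, so in its output the pairs $(\beta_i,\xi_i)$ within a group are exchangeable. Its expected excess $e$ can thus be computed with a uniform card $i$ in a uniform group. Writing bars for averages within the group,
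$$2|e|=\big|\mathbb E[\beta_i\xi_i]\big|\le\mathbb E|\bar\xi|+\mathbb E|\beta_i-\bar\beta|\le W^{-1/2}+4\bar\epsilon.$$

P/RM evolves independently and with the same law in different groups. With probability at least $1-N^2/W$, the $N$ plays use distinct groups. Their colors are then independent, each green with probability $\gamma+e$. This law is within total variation distance $N|e|$ of the law with $e=0$, under which the counting test flags with probability at most $\alpha$. Adding the three terms proves the bound. ∎
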